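# Calibration based on the Kennedy–O'Hagan model with an expensive code: convergence to the mode of the simulation design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuo and Wu (2018) prove that the Kennedy–O'Hagan predictor is consistent when the computer code can be evaluated freely. We ask what happens to the calibration parameter when the code is replaced by a Gaussian process emulator and both experiments grow. We use Matérn priors, hyper-parameters in a compact set, and true functions in the native spaces. Suppose that the smoothness of the emulator equals that of the discrepancy, or exceeds it by less than half the number of control variables. For $n$ physical observations and $n^\alpha$ random simulation runs, we find a sharp threshold $\alpha^*$. Below it, the posterior concentrates at the mode of the density from which the runs were drawn. This happens whatever the physical process is, even if the computer model is perfect. Above it, the posterior merges with that of the cheap code. The results cover noiseless and noisy observations. In contrast, ignoring the emulator variance recovers the cheap-code posterior for every $\alpha$.

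## 1 Introduction

Computer models of physical systems usually contain parameters that cannot be measured directly. Inferring them from physical observations is called *calibration*. When a run of the code is costly, the code is evaluated on a finite design and represented elsewhere by an *emulator*. The method of Kennedy and O'Hagan (2001), abbreviated as KO, puts Gaussian process priors on the code and on its discrepancy from reality, and carries both uncertainties into the posterior.

The frequentist theory of this method mostly concerns cheap codes. Tuo and Wu (2016) and Tuo, Wang and Wu (2020) identify the limit of a KO point estimator as the minimizer of a native norm of the discrepancy. Tuo and Wu (2018) obtain rates for the predictor. They also describe the model for expensive codes, and expect that leaving it out does not change their conclusion. In line with this, Kejzlar et al. (2021) prove posterior consistency for the physical process when an emulator is used.

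For the parameter itself, Stuart and Teckentrup (2018) and Teckentrup (2020) show that emulator-based posteriors converge to the exact one as the number of runs grows. Helin et al. (2023) sharpen the bounds and suggest placing more runs where the posterior is large. In these results the physical data are held fixed. Difficulties with emulator uncertainty are reported by Liu, Bayarri and Berger (2009), Salter et al. (2019) and Roberts, Dietze and Huggins (2026). The last two papers give examples where the posterior is drawn to regions of *large* emulator variance.

This paper asks where the KO posterior goes when the two experiments grow together. We show that, unless the runs are sufficiently numerous or the emulator is sufficiently smooth, the likelihood ranks parameter values by how densely the code was run near them. The responses do not affect this ranking. We also determine the exact exponent of the number of runs at which the effect disappears. We are not aware of an earlier result of either kind.

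Section 2 reviews the two versions of the KO posterior. Section 3 contains the results, and Section 4 discusses prediction and the limits of the theory. Proofs are in Appendix A.

## 2 Review of the Kennedy–O'Hagan Posterior

Let $\Omega=[0,1]^d$ be the region of the control variables and $\Theta=[0,1]^q$ that of the calibration parameter. Put $D=d+q$. At the points $\mathbf x=\{x_1,\dots,x_n\}\subset\Omega$ we observe
$$y_i^p=\zeta(x_i)+e_i,\qquad e=(e_1,\dots,e_n)^T\sim N(0,\sigma^2I),$$
where $\sigma\ge0$ is fixed and known. The KO model is $\zeta=y^s(\cdot,\theta)+\delta$, where $y^s$ is the code and $\delta$ the discrepancy. We write $u(\mathbf x)$ for the vector of values of a function $u$. The Matérn correlation $C_{\nu,\gamma}$ on $\mathbb R^k$ has spectral density proportional to $(4\nu\gamma^2+|\omega|^2)^{-\nu-k/2}$.

### 2.1 The Case of a Cheap Code

The discrepancy has a centered Gaussian process prior with covariance $C=\tau^2C_{\nu,\gamma}$. Put
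$$\Sigma=(C(x_i,x_j))_{ij},\qquad S_0=\Sigma+\sigma^2I,\qquad r_0=\zeta(\mathbf x)-y^s(\mathbf x,\theta).$$
With $\phi$ denoting the hyper-parameters, the log-likelihood is, up to a constant,
$$\ell_0(\theta,\phi)=-\tfrac12\log\det S_0-\tfrac12(r_0+e)^TS_0^{-1}(r_0+e).\tag{1}$$
Let $\theta$ have a positive prior density $\pi$, independently of $\phi$. Its posterior given $\phi$ is $\Pi^0_\phi\propto e^{\ell_0}\pi$.

### 2.2 The Case of an Expensive Code

Now $y^s$ is known only on $Z=\{z_1,\dots,z_l\}\subset\Omega\times\Theta$. It has an independent centered Gaussian process prior with covariance $K=\tau'^2C_{\mu,\gamma'}$ on $\mathbb R^D$, and $\phi=(\tau,\gamma,\tau',\gamma')$. Let $\hat y$ and $K_Z$ be the conditional mean and covariance given the runs. Put
$$R(Z,\theta)=\big(K_Z((x_i,\theta),(x_j,\theta))\big)_{ij},\qquad S=S_0+R(Z,\theta),\qquad r=\zeta(\mathbf x)-\hat y(\mathbf x,\theta).$$
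The marginal law of the runs does not involve $\theta$. Hence the posterior given $\phi$ is $\Pi_\phi\propto e^{\ell}\pi$, where
$$\ell(\theta,\phi)=-\tfrac12\log\det S-\tfrac12(r+e)^TS^{-1}(r+e).\tag{2}$$
A fully Bayesian analysis mixes the $\Pi_\phi$, and an empirical Bayes analysis selects one of them. A concentration bound that is uniform in $\phi$ covers both.

## 3 Theoretical Studies

We make the following assumptions throughout.

* **(A1)** The smoothness parameters $\mu\ge\nu>0$ are fixed, and $\phi$ ranges over a compact set $\Phi\subset(0,\infty)^4$.
* **(A2)** The true functions are fixed, with $\zeta\in H^{\nu+d/2}(\Omega)$ and $y^s\in H^m(\Omega\times\Theta)$, where $m=\mu+D/2$.
* **(A3)** The fill distance of $\mathbf x$ and its smallest interpoint distance are both of order $n^{-1/d}$.
* **(A4)** The points $z_1,z_2,\dots$ are independent of each other and of $e$, with density $(x,t)\mapsto g(t)$, where $g$ is continuous and positive on $\Theta$. The number of runs is $l\asymp n^\alpha$ for some $\alpha>0$.

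Three lengths govern the problem: the spacings of the two designs, and the resolution $b_0$ of the physical data. They are
$$a=n^{-1/d},\qquad h=n^{-\alpha/D},\qquad b_0=\begin{cases}a,&\sigma=0,\\ n^{-1/(2\nu+d)},&\sigma>0.\end{cases}$$
With $\bar h=\max(a,h)$ and $b=\max(b_0,h)$, define
$$\Lambda=h^{2\mu}\,\bar h^{d}\,b^{-2\nu-2d}=:n^\beta,\tag{3}$$
$$\alpha^*=\begin{cases}\dfrac{D(2\nu+d)}{2\mu d},&\sigma=0,\\[3mm] \dfrac{D}{2\nu+d}\max\left\{\dfrac{2\nu+2d}{2\mu+d},\dfrac d{2\mu}\right\},&\sigma>0.\end{cases}\tag{4}$$
If $h\ge b_0$, then $\Lambda=h^{2\mu-2\nu-d}$. If $h<b_0$, then $\beta$ decreases strictly with $\alpha$. Solving $\beta=0$ in the second range gives two facts:

* If $\mu<\nu+d/2$ and $\alpha<\alpha^*$, then $\beta>0$.
* If $\mu\le\nu+d/2$ and $\alpha>\alpha^*$, then $h<b_0$ and $\beta<0$.

Below, $n$ is large, and $c$ denotes positive constants that do not depend on $n$, $Z$, $\theta$ or $\phi$. We write $u\lessapprox v$ for $u\le(\log n)^cv$, and $\preceq$ for the positive semidefinite order. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly in the parameters indexing it.

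### 3.1 A Decomposition of the Likelihood

We begin with some standard facts on native spaces (Wendland, 2005, Chapters 10 and 13). The native space $\mathcal H$ of $K$ is $H^m(\mathbb R^D)$, and that of $C$ on $\Omega$ is $H^{\nu+d/2}(\Omega)$. The norms are equivalent uniformly over $\Phi$. The minimum norm property of kernel interpolation and the trace theorem give
$$u(\mathbf x)^T\Sigma^{-1}u(\mathbf x)\le c\|u\|^2_{H^{\nu+d/2}(\Omega)},\qquad \|f(\cdot,\theta)\|_{H^{\mu+d/2}(\Omega)}\le c\|f\|_{\mathcal H}.\tag{5}$$
For any finite $Z\subset\mathbb R^D$, the space $\mathcal H_Z=\{f\in\mathcal H:f|_Z=0\}$ has reproducing kernel $K_Z$. Thus $R(Z,\theta)=\sum_kf_k(\mathbf x,\theta)f_k(\mathbf x,\theta)^T$ for any orthonormal basis $(f_k)$ of $\mathcal H_Z$.

The matrix $S_1=S_0+R(\emptyset,\theta)$ does not depend on $\theta$. Comparing spectral densities on $\mathbb R^d$ and using $\mu\ge\nu$, we get
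$$S_0\preceq S\preceq S_1\preceq S_0+c\Sigma.\tag{6}$$
Extend $y^s$ to an element of $H^m(\mathbb R^D)$. Then $y^s-\hat y$ is its orthogonal projection onto $\mathcal H_Z$. Together with (5), this gives
$$(r-r_0)(r-r_0)^T\preceq cR(Z,\theta),\qquad r_0^T\Sigma^{-1}r_0\le c,\qquad\text{and hence}\quad r^TS^{-1}r\le c.\tag{7}$$

Define
$$G(S)=-\tfrac12\log\det S-\tfrac{\sigma^2}2\operatorname{tr}S^{-1},\qquad N(S)=e^TS^{-1}e-\sigma^2\operatorname{tr}S^{-1}.$$
Then (2) becomes
$$\ell=G(S)-\tfrac12N(S)-e^TS^{-1}r-\tfrac12r^TS^{-1}r.\tag{8}$$
The true functions enter only the last two terms. By (7), one of these is bounded and the other is Gaussian with bounded variance given $Z$. This boundedness is familiar from Tuo and Wu (2016) and Karvonen et al. (2020). The main task is to understand how $G(S)$ varies with $\theta$.

**Lemma 1.** Let $W=(\Sigma+\sigma^4\Sigma^{-1})^{-1}$. If $S_0\preceq S\preceq S'\preceq S_1$, then
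$$G(S)-G(S')\asymp\operatorname{tr}\{W(S'-S)\},\qquad \|I-S^{1/2}S'^{-1}S^{1/2}\|_F^2\le4\{G(S)-G(S')\}.$$
If $S$ and $S'$ are also independent of $e$, then w.o.p.
$$|N(S)-N(S')|\le\{G(S)-G(S')\}^{1/2}\log^2n.$$

For a finite set $Z$, put
$$J_\theta(Z)=G(S_0+R(Z,\theta))-G(S_1).$$
When $\sigma=0$, this is the mutual information between the two experiments under the prior, given $\theta$ and $\phi$. Let $Z\subset Z'$, and let $(f_k)$ be an orthonormal basis of $\mathcal H_Z\ominus\mathcal H_{Z'}$. Since $W\preceq\Sigma^{-1}$, Lemma 1 and (5) give
$$0\le J_\theta(Z')-J_\theta(Z)\le c\sum_k\|f_k(\cdot,\theta)\|^2_{H^{\nu+d/2}(\Omega)}.\tag{9}$$
In particular, one more run increases $J_\theta$ by an amount between $0$ and a constant $c_1$.

### 3.2 A Point Process Perspective

Fix $\eta>0$ with $1/\eta$ an integer. The next lemma shows that all the runs far from $\theta$ together contribute a bounded amount. It is a form of the screening effect (M. L. Stein, 2011) that needs no condition on the design.

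**Lemma 2.** For every finite $Z\subset\mathbb R^D$ and every $\theta$,
$$0\le J_\theta(Z)-J_\theta\big(\{(x,t)\in Z:|t-\theta|_\infty\le\eta\}\big)\le c.$$

By stationarity, the nearby runs can be shifted into $V=\Omega\times[-\eta,\eta]^q$, where they resemble a Poisson process. Let $\mathcal P_\lambda$ be a Poisson process of intensity $\lambda$ on $V$, and put $F(\lambda)=\mathbb EJ_0(\mathcal P_\lambda)$.

**Lemma 3.** Let $\lambda<\lambda'$ and $s_0=c_1^{-1}\log(\lambda'/\lambda)$. For $u>0$,
$$\mathbb P\{J_0(\mathcal P_\lambda)\ge F(\lambda')+u\}\le e^{-s_0u},\qquad \mathbb P\{J_0(\mathcal P_{\lambda'})\le F(\lambda)-u\}\le e^{-s_0u}.$$

Thus $J_\theta(Z)$ is close to $F(lg(\theta))$, up to a small change in the intensity. The central estimate says that $F$ increases at a definite rate.

**Lemma 4.** The following hold uniformly for $\lambda/l$ in a compact subset of $(0,\infty)$.

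1. $\lambda F'(\lambda)\gtrapprox\Lambda$.
2. If $\mu<\nu+d/2$, then $F(\lambda)\le ch^{2\mu-2\nu-d}$.

These lemmas lead to our main result.

**Theorem 1.** Suppose $\mu<\nu+d/2$ and $\alpha<\alpha^*$, so that $\beta>0$. For each $\varepsilon>0$, with probability tending to one, the following hold simultaneously for all $\phi\in\Phi$.

1. For all $\theta\in\Theta$ and $\theta'\in[\varepsilon,1-\varepsilon]^q$ with $g(\theta')\ge g(\theta)+\varepsilon$,
$$n^\beta\lessapprox\ell(\theta',\phi)-\ell(\theta,\phi)\lessapprox n^\beta.$$
2. The set $\Theta_\varepsilon=\{\theta:g(\theta)\le\max g-\varepsilon\}$ contains no maximizer of $\ell(\cdot,\phi)$, and
$$\Pi_\phi(\Theta_\varepsilon)\le\exp\{-n^\beta(\log n)^{-c}\}.$$

If $g$ has a unique maximizer $\theta_g$, the posterior therefore concentrates at $\theta_g$, and the maximum likelihood estimator over $\Theta\times\Phi$ converges to it. The limit does not depend on $\zeta$, $y^s$ or $\pi$. It is the same when $\zeta=y^s(\cdot,\theta_0)$ for exactly one $\theta_0$ and $\theta_0\ne\theta_g$.

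For example, take $d=1$, $q=3$ and $\mu=\nu=3/2$. Then $\alpha^*=16/3$ without noise and $\alpha^*=5/4$ with noise. In both cases Theorem 1 applies to any fixed number of runs per physical observation.

### 3.3 A Function Approximation Perspective

We now show that the thresholds in Theorem 1 are sharp. Call $Z$ *dense* in a box if every point of the box is within distance $h\log n$ of $Z$.

**Lemma 5.** Let $Z$ be dense in $\Omega\times\Theta$, and let $\theta\in\Theta$.

1. If $h\le b_0$, then $\operatorname{tr}\{WR(Z,\theta)\}\lessapprox\Lambda$.
2. If $\mu>\nu+d/2$, then $\operatorname{tr}\{WR(Z,\theta)\}\le n^{-c}$.

**Theorem 2.** Suppose $\alpha>\alpha^*$ or $\mu>\nu+d/2$. Then, in probability,
$$\sup_{\Theta\times\Phi}|\ell-\ell_0|\to0\qquad\text{and}\qquad\sup_{\phi\in\Phi}\|\Pi_\phi-\Pi_\phi^0\|_{TV}\to0.$$

One might attribute Theorem 1 to a lack of information about the code. The next result shows that the same runs are enough if the emulator variance is ignored. Let $\tilde\Pi_\phi$ be the posterior obtained by substituting $\hat y$ for $y^s$ in (1).

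**Theorem 3.** For every $\alpha>0$ and $\phi\in\Phi$, $\|\tilde\Pi_\phi-\Pi^0_\phi\|_{TV}\to0$ in probability. Moreover, $1/\Pi_\phi^0(B)=O_p(1)$ for every set $B$ of positive prior probability.

By the last assertion, the conclusions of Theorems 1 and 2 exclude each other whenever $g$ is not constant.

## 4 Discussions

The mechanism behind Theorem 1 can be described informally. Under the prior, the code has fine-scale variation that the runs leave unresolved, and this variation should appear in the physical data. Functions in the native spaces are too smooth to show it. The likelihood therefore favors the values of $\theta$ at which the least variation is expected, which is where the runs are densest. This suggests care when a design is concentrated around a preliminary estimate, since the posterior may simply return that estimate.

Prediction is more stable, as Tuo and Wu (2018) anticipated. Take $\sigma=0$ and $w=S^{-1}r$. The predictive mean given $(\theta,\phi)$ is
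$$\hat\zeta=\hat y(\cdot,\theta)+\sum_iw_iK_Z((x_i,\theta),(\cdot,\theta))+\sum_iw_iC(x_i,\cdot).$$
The two sums come from functions whose squared native norms add up to $r^TS^{-1}r\le c$. By (5), $\hat\zeta$ is bounded in $H^{\nu+d/2}(\Omega)$, and it interpolates $\zeta$. The $d$-dimensional version of (10) below gives $\|\hat\zeta-\zeta\|_{L_\infty(\Omega)}\le cn^{-\nu/d}$, uniformly in $\theta$, $\phi$ and $Z$. So their rate is retained even when the calibration is determined by the design.

The compactness in (A1), also used by Teckentrup (2020) and Kejzlar et al. (2021), is a real restriction. For $\sigma=0$, multiplying both covariances by $s^2$ leaves the differences of log-determinants unchanged and divides the quadratic term by $s^2$. By (7), the unrestricted maximum likelihood estimate of $s^2$ is $O(1/(n+l))$, whereas $\Lambda\le h^{-d}=o(n+l)$. Theorem 1 should therefore not be expected when the variances may shrink freely. It also concerns fixed functions satisfying (A2), and does not apply to draws from the prior.

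We have not treated $\alpha=\alpha^*$, the critical smoothness $\mu=\nu+d/2$ with $\alpha<\alpha^*$, the range $\mu<\nu$, unknown $\sigma$, or sequential designs. For constant $g$, Theorem 1 does not locate the posterior.

## Appendix A. Technical Proofs

We first record four tools.

*Singular values.* Let $s>s'\ge0$ and $\chi\in C_c^\infty(\mathbb R^D)$. Multiplication by $\chi$, from $H^s(\mathbb R^D)$ to $H^{s'}(\mathbb R^D)$, has $k$th singular value $O(k^{-(s-s')/D})$. For the embedding $H^s(\Omega)\subset H^{s'}(\Omega)$ the bound is $O(k^{-(s-s')/d})$. See Edmunds and Triebel (1996, Chapter 3).

*The precision operator.* We have $\langle f,f'\rangle_{\mathcal H}=\int fAf'$, where $A$ is the Fourier multiplier with symbol proportional to $(4\mu\gamma'^2+|\omega|^2)^m$. For $\chi\in C_c^\infty$, the commutator $A\chi-\chi A$ is bounded from $H^{m-1}$ to $H^{-m}$. Away from the origin, the convolution kernel of $A$ is a smooth function that decays faster than any power. These are standard properties of symbols of order $2m$ (E. M. Stein, 1993, Chapter VI), and they hold uniformly over $\Phi$.

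*Functions with many zeros.* There is an integer $L$ with the following property. If $Q$ is a cube of side $\rho\le1$, and each of its $L^D$ congruent subcubes contains a zero of $f$, then
$$\sup_Q|f|\le c\rho^\mu|f|_{H^m(Q)},\tag{10}$$
where $|\cdot|_{H^m}$ is the Sobolev–Slobodeckij seminorm (cf. Narcowich, Ward and Wendland, 2005). Indeed, the Bramble–Hilbert lemma (Dupont and Scott, 1980) gives a polynomial $p$ of degree less than $m$ with $\sup_Q|f-p|\le c\rho^\mu|f|_{H^m(Q)}$. For large $L$, Markov's inequality for polynomials bounds $\sup_Q|p|$ by twice the maximum of $|p|$ over the zeros.

Suppose $Z$ is dense in $V$ or in $\Omega\times\Theta$, and tile that box by cubes of side a large multiple of $h\log n$. The squared seminorms over the cubes sum to at most $c\|f\|_{\mathcal H}^2$. Each cube contains $\lessapprox n\bar h^d$ of the points $(x_i,\theta)$. Taking suprema in (10) over the unit ball of $\mathcal H_Z$, we obtain, within the box,
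$$K_Z(z,z)\lessapprox h^{2\mu},\qquad\|R(Z,\theta)\|_{\rm op}\lessapprox h^{2\mu}n\bar h^d.\tag{11}$$
The design in (A4), and $\mathcal P_\lambda$ with $\lambda\asymp l$, are dense in their boxes w.o.p. This is because a cube of diameter $h\log n$ is empty with probability at most $\exp(-c\log^Dn)$, and $D\ge2$.

*Discretization.* There are deterministic nets in $\Theta$ and $\Phi$, with at most $n^c$ points, such that with probability tending to one, moving any $(\theta,\phi)$ to the nearest net points changes $\ell$ and $\ell_0$ by at most $1/n$.

To see this, note that with probability tending to one, $|e|\le n$ and the $z_j$ are $l^{-2}$-separated. A Matérn matrix of smoothness $\mu$ on $s$-separated points, $s\le1$, has smallest eigenvalue at least $cs^{2\mu}$ (Wendland, 2005, Chapter 12). So all matrices inverted in forming (1) and (2) have inverses of norm at most $n^c$. The kernels and $y^s$ are Hölder continuous in $(\theta,\phi)$. Hence $\ell$ and $\ell_0$ are Hölder continuous with constant at most $n^c$, which proves the claim. It therefore suffices to prove our likelihood estimates w.o.p. at fixed parameters and take a union bound.

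**Proof of Lemma 1.** Put $S(s)=S+s(S'-S)$ and $M=S(s)-\sigma^2I$ for $0\le s\le1$. Then
$$-\frac d{ds}G(S(s))=\tfrac12\operatorname{tr}\big[\{S(s)^{-1}-\sigma^2S(s)^{-2}\}(S'-S)\big].$$
The inverse of the matrix in braces is $M+2\sigma^2I+\sigma^4M^{-1}$. It lies between $M+\sigma^4M^{-1}$ and twice that matrix. By (6), $\Sigma\preceq M\preceq c\Sigma$, so it is comparable to $W^{-1}$. Integrating over $s$ proves the first claim.

Let $U=I-S^{1/2}S'^{-1}S^{1/2}$, whose eigenvalues lie in $[0,1)$. Since $\sigma^2S^{-1}\preceq I$,
$$2\{G(S)-G(S')\}=-\log\det(I-U)-\sigma^2\operatorname{tr}(S^{-1}U)\ge\operatorname{tr}\{-\log(I-U)-U\}\ge\tfrac12\|U\|_F^2.$$
Finally, $N(S)-N(S')$ is a centered quadratic form in a standard Gaussian vector. Its matrix $\sigma^2S^{-1/2}US^{-1/2}$ has Frobenius norm at most $\|U\|_F$. Such a form exceeds $u\|U\|_F$ in absolute value with probability at most $2e^{-cu}$ for $u\ge1$. Take $u=\frac12\log^2n$. ∎

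**Proof of Lemma 2.** We iterate over nested cutoffs, as in localization arguments for elliptic problems (Målqvist and Peterseim, 2014). By stationarity, take $\theta=0$. Let $Z'$ be the set of retained points, $P$ the orthogonal projection onto $\mathcal H_{Z'}$, and $\mathcal V=\mathcal H_{Z'}\ominus\mathcal H_Z$.

Choose $\chi_0,\dots,\chi_{D+1}\in C_c^\infty(\{|t|_\infty<\eta\})$ with $\chi_0=1$ on $\Omega\times\{0\}$ and $\chi_{j+1}=1$ near the support of $\chi_j$. By (9) and (5), it suffices to bound the Hilbert–Schmidt norm of multiplication by $\chi_0$ from $\mathcal V$ to $\mathcal H$.

Multiplication by $\chi_j$ maps $\mathcal H_{Z'}$ into $\mathcal H_Z$, and its adjoint in $\mathcal H$ is $A^{-1}\chi_jA$. Hence $PA^{-1}\chi_jAv=0$ for $v\in\mathcal V$, and
$$\chi_jv=PA^{-1}(A\chi_j-\chi_jA)v.$$
Substituting $v=\chi_{j+2}\chi_{j+1}v+(1-\chi_{j+1})v$ on the right gives
$$\chi_jv=T_j(\chi_{j+1}v)-T_j'v,\tag{12}$$
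where
$$T_j=PA^{-1}(A\chi_j-\chi_jA)\chi_{j+2},\qquad T_j'=PA^{-1}\chi_jA(1-\chi_{j+1}).$$

The operator $T_j$ factors through $\chi_{j+2}:H^m\to H^{m-1}$, so its singular values are $O(k^{-1/D})$. The supports of $\chi_j$ and $1-\chi_{j+1}$ are separated, so $\chi_jA(1-\chi_{j+1})$ has a square integrable kernel. Thus $T_j'$ is Hilbert–Schmidt on $\mathcal H$. These bounds do not depend on $Z$, because $\|P\|\le1$.

Apply (12) for $j=0,\dots,D-1$. On $\mathcal V$, this expresses $\chi_0$ as $T_0\cdots T_{D-1}\chi_D$ plus $D$ operators of bounded Hilbert–Schmidt norm. The product has singular values $O(1/k)$, which are square summable. ∎

**Proof of Lemma 3.** We use the Harris inequality: increasing square integrable functions of a Poisson process are nonnegatively correlated (Last and Penrose, 2017, Chapter 20). Its use to bound a Laplace transform follows the idea of Janson (1990).

For $0\le s\le s_0$, tilt the law of $\mathcal P_\lambda$ by $e^{sJ_0}$. The density of the tilted law with respect to that of $\mathcal P_{\lambda'}$ is proportional to $\exp\{sJ_0(Z)-s_0c_1|Z|\}$. This is decreasing in $Z$, while $J_0$ is increasing. So the tilted mean of $J_0$ is at most $F(\lambda')$, that is,
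$$\frac d{ds}\log\mathbb Ee^{sJ_0(\mathcal P_\lambda)}\le F(\lambda').$$
Integration over $[0,s_0]$ and Markov's inequality give the first bound.

For the second, tilt $\mathcal P_{\lambda'}$ by $e^{-sJ_0}$. The density with respect to $\mathcal P_\lambda$ is proportional to $\exp\{-sJ_0(Z)+s_0c_1|Z|\}$, which is increasing. So the tilted mean is at least $F(\lambda)$, and $\mathbb Ee^{-s_0J_0(\mathcal P_{\lambda'})}\le e^{-s_0F(\lambda)}$. ∎

**Proof of Lemma 4.** *Part 1.* By (A3), we can choose $M\asymp\bar h^{-d}$ points $\xi_1,\dots,\xi_M$ of $\mathbf x\cap[1/3,2/3]^d$ that are at least $3h$ apart. Let $\psi\ge0$ be smooth, supported in the unit ball of $\mathbb R^D$, and equal to one on the ball of radius $1/2$. Put
$$\psi_k(z)=\psi\big((z-(\xi_k,0))/h\big),\qquad v_k=\psi_k(\mathbf x,0)\in\mathbb R^n.$$
We first show that
$$v_k^TWv_k\ge c\,\bar h^{2d}b^{-2\nu-2d}.\tag{13}$$

Write $\tilde x_i=(x_i-\xi_k)/(L'b)$ for a large constant $L'$. Let $\varphi_0\ge0$ be smooth on $\mathbb R^d$, equal to one on the unit ball and supported in the ball of radius 2. Let $\varphi_1$ be its translate by a vector of length 5. Fix a norm on the polynomials of degree at most $\lfloor\nu\rfloor$. For such polynomials,
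$$\sum_i\varphi_1(\tilde x_i)p(\tilde x_i)^2\ge c\,nb^d\|p\|^2.$$
Indeed, $|p|\ge c\|p\|$ on some ball of fixed radius inside $\{\varphi_1=1\}$. For large $L'$, this ball contains at least $cnb^d$ of the $\tilde x_i$.

The sums $\sum_i\varphi_0(\tilde x_i)p(\tilde x_i)$ are $O(nb^d\|p\|)$. Hence there is a polynomial $p_0$ of bounded norm such that, with $\varphi=\varphi_0-p_0\varphi_1$, the weights $w_i=\varphi(\tilde x_i)/(nb^d)$ annihilate all polynomials of degree at most $\lfloor\nu\rfloor$. Since $\sum_i|w_i|\le c$, Taylor's formula gives
$$\Big|\sum_jw_je^{\mathrm i\omega^Tx_j}\Big|\le c\min\{1,(b|\omega|)^{\lfloor\nu\rfloor+1}\}.$$
The spectral density of $C$ is at most $c|\omega|^{-2\nu-d}$, so $w^T\Sigma w\le cb^{2\nu}$. If $\sigma>0$, then $nb^{2\nu+d}\ge1$, and (5) gives
$$w^T\Sigma^{-1}w\le c(nb^d)^{-2}b^{-2\nu}\le cb^{2\nu}.$$
In both cases $w^TW^{-1}w\le cb^{2\nu}$.

At least $cn\bar h^d$ entries of $v_k$ equal one, and $\varphi(\tilde x_i)=1$ wherever $v_k$ is nonzero. So $w^Tv_k\ge c(\bar h/b)^d$. The Cauchy–Schwarz inequality now proves (13).

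Next fix a finite $Z\subset V$, and put $\mathbf u(z)=W^{1/2}K_Z((\mathbf x,0),z)\in\mathbb R^n$. By (5), $|\mathbf u(z)|\le c$. For $z\notin Z$, the space $\mathcal H_Z\ominus\mathcal H_{Z\cup\{z\}}$ is spanned by $K_Z(\cdot,z)$. Lemma 1 therefore gives
$$J_0(Z\cup\{z\})-J_0(Z)\ge c|\mathbf u(z)|^2/K_Z(z,z).\tag{14}$$

Call $k$ *vacant* if the support of $\psi_k$ misses $Z$, and let $M'$ count the vacant indices. For these $k$ we have $\psi_k\in\mathcal H_Z$. The reproducing property gives
$$W^{1/2}v_k=\int_{\mathbb R^D}\mathbf u\,A\psi_k=\int_V\mathbf u\,A\psi_k+O(h^D).\tag{15}$$
The error bound holds because the support of $\psi_k$ stays a fixed distance from the complement of $V$, and $\|\psi_k\|_{L_1}\le ch^D$.

The $\psi_k$ have disjoint supports. So $\|\sum_k\rho_k\psi_k\|_{H^s}^2\le ch^{D-2s}\sum_k\rho_k^2$ for real coefficients $\rho_k$ and integers $s\ge0$, and by interpolation for all $s\ge0$. Taking $s=2m$ and using duality,
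$$\sum_k\Big|\int_V\mathbf u\,A\psi_k\Big|^2\le ch^{-D-4\mu}\int_V|\mathbf u|^2.$$
The squared error in (15) is negligible beside the right side of (13), which is at least $ch^{2d}$. Summing over the vacant indices, we get
$$\int_V|\mathbf u|^2\ge c\,M'h^{D+4\mu}\bar h^{2d}b^{-2\nu-2d}.$$
If $Z$ is dense in $V$, then (11) and (14) yield
$$\int_V\{J_0(Z\cup\{z\})-J_0(Z)\}\,dz\gtrapprox\frac{M'}M\,h^D\Lambda.$$

Take $Z=\mathcal P_\lambda$. The left side is nonnegative, and its expectation is $F'(\lambda)$, by differentiating the Poisson series (Last and Penrose, 2017, Chapter 19). Each index is vacant with probability bounded below, and $Z$ is dense w.o.p. Since $\lambda\asymp h^{-D}$, part 1 follows.

*Part 2.* Let $Z$ be any finite set, with $f_1,\dots,f_{|Z|}$ an orthonormal basis of $\mathcal H\ominus\mathcal H_Z$. Let $\chi\in C_c^\infty$ equal one on $V$. By (9) and Plancherel's theorem,
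$$\int_{[-\eta,\eta]^q}J_\theta(Z)\,d\theta\le c\sum_{k\le|Z|}\|\chi f_k\|^2_{H^{\nu+d/2}(\mathbb R^D)}.$$
By Ky Fan's maximum principle, the sum is at most the sum of the $|Z|$ largest squared singular values of $\chi:\mathcal H\to H^{\nu+d/2}$. It is therefore at most
$$c\sum_{k\le|Z|}k^{-(2\mu-2\nu+q)/D}\le c|Z|^{(d+2\nu-2\mu)/D}.$$
Now let $Z$ be Poisson with intensity $\lambda$ on $\Omega\times[-2\eta,2\eta]^q$. Monotonicity and stationarity give $\mathbb EJ_\theta(Z)\ge F(\lambda)$ for $|\theta|_\infty\le\eta$. Jensen's inequality completes the proof. ∎

**Proof of Lemma 5.** *Part 1.* By (11), it suffices to show that $\operatorname{tr}W\le cn^{-1}b_0^{-2\nu-2d}$.

If $\sigma=0$, apply (5) to a bump of radius of order $a$ that equals one at $x_i$ and vanishes at the other points. This gives $(\Sigma^{-1})_{ii}\le ca^{-2\nu}$. Hence $\operatorname{tr}W\le cna^{-2\nu}$, as required.

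If $\sigma>0$, condition $\delta$ on a grid of spacing of order $b_0$. By (10) in dimension $d$, the conditional variance is at most $cb_0^{2\nu}$. So $\Sigma$ is the sum of two positive semidefinite matrices, one of rank at most $cb_0^{-d}$ and one of trace at most $cnb_0^{2\nu}=cb_0^{-d}$. With $s_j$ denoting the eigenvalues of $\Sigma$,
$$\operatorname{tr}W=\sum_j\frac{s_j}{s_j^2+\sigma^4}\le c\sum_j\min(1,s_j)\le cb_0^{-d}=cn^{-1}b_0^{-2\nu-2d}.$$

*Part 2.* Choose $s$ with $\nu+d<s<\mu+d/2$, and consider the map $f\mapsto f(\cdot,\theta)$ on $\mathcal H_Z$. Its norm into $L_2(\Omega)$ is $\lessapprox h^\mu$ by (11). Its norm into $H^{\mu+d/2}(\Omega)$ is bounded by (5). By interpolation, its norm into $H^s(\Omega)$ is at most $n^{-c}$.

The embedding of $H^s(\Omega)$ into $H^{\nu+d/2}(\Omega)$ is Hilbert–Schmidt. By (5), $\operatorname{tr}\{\Sigma^{-1}R(Z,\theta)\}$ is at most a constant times the squared Hilbert–Schmidt norm of the composite map. Since $W\preceq\Sigma^{-1}$, the claim follows. ∎

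**Proof of Theorem 1.** We may assume $\varepsilon<\min g$. Choose $\eta\le\varepsilon$ so that $|g(t)-g(t')|\le\varepsilon/8$ whenever $|t-t'|_\infty\le\eta$. Fix $\phi$, and fix $\theta,\theta'$ as in part 1.

Stop the sequence $z_1,z_2,\dots$ at independent Poisson times with means $(1\pm\varepsilon')l$, where $\varepsilon'$ is small. This gives Poisson processes of intensities $(1\pm\varepsilon')lg$, and $Z$ lies between them w.o.p. By superposition and thinning, there are couplings under which the following hold w.o.p.

* The runs with $|t-\theta|_\infty\le\eta$, shifted into $V$, are contained in a copy of $\mathcal P_{l(g(\theta)+\varepsilon/4)}$.
* The runs with $|t-\theta'|_\infty\le\eta$, shifted into $V$, contain a copy of $\mathcal P_{l(g(\theta')-\varepsilon/4)}$.

Lemmas 2 and 3 then give, w.o.p.,
$$\begin{aligned}J_\theta(Z)&\le F\big(l(g(\theta)+3\varepsilon/8)\big)+2\log^2n,\\ J_{\theta'}(Z)&\ge F\big(l(g(\theta')-3\varepsilon/8)\big)-\log^2n.\end{aligned}\tag{16}$$
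The two intensities differ by at least $l\varepsilon/4$. Since $\Lambda$ is a positive power of $n$, part 1 of Lemma 4 yields
$$J_{\theta'}(Z)-J_\theta(Z)\gtrapprox\Lambda.\tag{17}$$

To control the noise, put $S_*=S_0$ if $h\le b_0$, and $S_*=S_1$ otherwise. For each fixed $\theta\in\Theta$, w.o.p.,
$$|G(S)-G(S_*)|\lessapprox\Lambda.\tag{18}$$
In the first case this follows from Lemmas 1 and 5. In the second it follows from part 2 of Lemma 4 and the first line of (16), which is valid for every $\theta\in\Theta$.

Lemma 1 now gives $|N(S)-N(S_*)|\lessapprox\Lambda^{1/2}$ w.o.p. Also $|e^TS^{-1}r|\le\log n$ w.o.p. by (7). Substituting in (8),
$$\big|\ell(\theta,\phi)-J_\theta(Z)-G(S_1)+\tfrac12N(S_*)\big|\lessapprox\Lambda^{1/2}.$$
Neither $G(S_1)$ nor $N(S_*)$ depends on $\theta$. So (17) and (18) prove part 1 w.o.p. for the fixed triple $(\theta,\theta',\phi)$. Applying this on the nets, with $\varepsilon/2$ in place of $\varepsilon$, proves part 1 in general.

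For part 2, choose a closed ball $B$ in the interior of $\Theta$ on which $g\ge\max g-\varepsilon/2$. Part 1, with a smaller $\varepsilon$, gives
$$\inf_B\ell(\cdot,\phi)-\sup_{\Theta_\varepsilon}\ell(\cdot,\phi)\ge n^\beta(\log n)^{-c}$$
for all $\phi$. Both assertions follow, since $B$ has positive prior probability. ∎

**Proof of Theorem 2.** Fix $(\theta,\phi)$. By Lemma 5 and the facts stated after (4), $\operatorname{tr}\{WR(Z,\theta)\}\le n^{-c}$ w.o.p. Put $U=I-S_0^{1/2}S^{-1}S_0^{1/2}$. By Lemma 1, the quantities $G(S_0)-G(S)$, $\|U\|_F$ and $|N(S)-N(S_0)|$ are all at most $n^{-c}$ w.o.p.

Put $\tilde r=S_0^{-1/2}r$, $\tilde r_0=S_0^{-1/2}r_0$ and $\tilde e=S_0^{-1/2}e$. We have $S_0^{-1/2}R(Z,\theta)S_0^{-1/2}=U(I-U)^{-1}$. So (7) gives $|\tilde r_0|\le c$ and $|\tilde r-\tilde r_0|\le n^{-c}$. The remaining terms of $\ell-\ell_0$ are
$$-\tfrac12\{\tilde r^T(I-U)\tilde r-|\tilde r_0|^2\}-\tilde e^T\{(I-U)\tilde r-\tilde r_0\}.$$
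Both expressions in braces are $O(n^{-c})$. The vector $\tilde e$ is Gaussian, independent of $Z$, and has covariance $\preceq I$. Hence $|\ell-\ell_0|\le n^{-c}$ w.o.p. Discretization gives uniform convergence, which implies the convergence in total variation. ∎

**Proof of Theorem 3.** Take the extension of $y^s$ with minimum norm in $\mathcal H$. It lies in the closed span of $\{K(z,\cdot):z\in\Omega\times\Theta\}$, and $\hat y$ is its projection onto the span of the $K(z_j,\cdot)$, $j\le l$. Almost surely the sequence $(z_j)$ has closure $\Omega\times\Theta$, so $\Delta_n=\|y^s-\hat y\|_{\mathcal H}\to0$. By (5), $|S_0^{-1/2}(r-r_0)|\le c\Delta_n$ for all $\theta$.

Up to a common factor free of $\theta$, the two likelihoods are $\mathcal L(r)$ and $\mathcal L(r_0)$, where
$$\mathcal L(v)=\exp\{-\tfrac12v^TS_0^{-1}v-e^TS_0^{-1}v\}.$$
Given $Z$, their logarithms are Gaussian with bounded means and variances, and differ by $O(\Delta_n)$ in root mean square. The inequality $|e^u-e^v|\le|u-v|(e^u+e^v)$ and the Cauchy–Schwarz inequality give
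$$\mathbb E\Big[\int_\Theta|\mathcal L(r)-\mathcal L(r_0)|\,\pi\,d\theta\ \Big|\ Z\Big]\le c\Delta_n.$$
Also $\mathbb E\int_\Theta\mathcal L(r_0)\pi\,d\theta\le c$ and $\mathbb E\int_\Theta|\log\mathcal L(r_0)|\pi\,d\theta\le c$. By Jensen's inequality, the last bound shows that $1/\int_B\mathcal L(r_0)\pi\,d\theta=O_p(1)$ for every $B$ of positive prior probability. Normalizing the likelihoods proves both assertions. ∎
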